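# The Information Complexity of Linear Programming in $L_1$ Spaces with Hölder Smooth Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations of the data are needed to solve a linear program in $L_1$, or the related general capacity problem, to accuracy $\varepsilon$. The variables and the constraints are indexed by cubes whose dimensions, in increasing order, are $d\le D$. The data have Hölder smoothness $r>0$ and satisfy uniform primal and dual Slater conditions. Deterministic methods need order $\varepsilon^{-(d+D)/r}$ evaluations in the worst case, the cost of uniform discretization. For randomized methods whose error bound is never wrong, the exact order is $\varepsilon^{-D/r}(\lambda/\varepsilon^2)^{d/(2r+d)}$, where $\lambda=1$ if $d=D$ and $\lambda=\log(1/\varepsilon)$ otherwise. If a primal–dual solution is required only with probability $2/3$, the optimal exponent of $1/\varepsilon$ falls to $\max\{D/r,\ 2(d+D)/(2r+d)\}$. For Lipschitz data on intervals, the three exponents are $2$, $5/3$ and $4/3$. We also find the exact worst-case order of the number of cuts needed in a semi-infinite relaxation.

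**Keywords:** Infinite-dimensional linear programming, general capacity problem, information-based complexity, multilevel Monte Carlo, certified error bound.

## 1 Introduction

Let $X=[0,1]^p$ and $Y=[0,1]^q$ with $p,q\ge1$, and let $f\in C(X)$, $g\in C(Y)$ and $\varphi\in C(X\times Y)$. The problem treated in this paper is

$$
\text{(P):}\qquad \inf_{h\in L_1^+(X)}\int_X f(x)h(x)\,dx\quad\text{subject to}\quad\int_X\varphi(x,y)h(x)\,dx\ge g(y),\quad\forall y\in Y.
$$

For nonnegative Borel measures $\mu\in M^+(X)$ and $\nu\in M^+(Y)$, write $\Phi\mu(y)=\int\varphi(x,y)\,d\mu(x)$ and $\Phi^*\nu(x)=\int\varphi(x,y)\,d\nu(y)$, and let $\|\cdot\|$ denote total mass. The general capacity problem and its dual are

$$
\text{(GCAP):}\qquad\min_{\mu\in M^+(X)}\int f\,d\mu\quad\text{subject to}\quad\Phi\mu\ge g,
$$

$$
\text{(DGCAP):}\qquad\max_{\nu\in M^+(Y)}\int g\,d\nu\quad\text{subject to}\quad\Phi^*\nu\le f.
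$$

Their duality theory is given in Anderson and Nash [1] and Lai and Wu [14]. Cutting plane methods for (GCAP) appear in [14, 21]. Ito, Wu, Shiu and Teo [10] applied such a method to (P), proved an a posteriori error bound, and found the method much faster than discretization on two examples. Their comparison raises the question studied here: by how much can *any* method improve on discretization, and how much of the gain survives if the error bound must be guaranteed?

Two lines of earlier work are close to this question. For $n\times n$ matrix games, Grigoriadis and Khachiyan [6] gave a randomized method that reads $O(n\varepsilon^{-2}\log n)$ entries, and showed that deterministic methods must read order $n^2$. See [3, 16] for extensions, [4] for a lower bound at high accuracy, and [12, 13] for the model that counts matrix–vector products. For linear problems with smooth kernels, the Monte Carlo complexity was studied by Heinrich and Mathé [8], Heinrich [7], and Heinrich and Sindambiwe [9]. These papers treat Fredholm equations of the second kind and parametric integration, and the last two use multilevel sampling.

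Fix $r>0$ and let $k=\lceil r\rceil-1$. Let $\|u\|_r$ be the maximum of the supremum norms of the derivatives of $u$ up to order $k$ and the $(r-k)$-Hölder constants of those of order $k$. Fix $R\ge4$. All results refer to the class of data satisfying the following condition.

**Assumption 1.** We have $\|f\|_r,\|g\|_r,\|\varphi\|_r\le R$, and there are $\mu_0\in M^+(X)$ and $\nu_0\in M^+(Y)$, of mass at most $R$, such that
$$\Phi\mu_0\ge g+1/R,\qquad \Phi^*\nu_0\le f-1/R.$$

Under these Slater conditions, (GCAP) and (DGCAP) have optimal solutions, and all three problems have the same value $V$ [1, 10, 14]. The infimum in (P) need not be attained. An *$\varepsilon$-solution* is a pair $(h,\nu)$, exactly feasible for (P) and (DGCAP), with $\int fh\,dx-\int g\,d\nu\le\varepsilon$.

An algorithm knows $p,q,r,R,\varepsilon$ and evaluates $f,g,\varphi$ at adaptively chosen points. Its cost is the number of evaluations. We consider the least worst-case cost of finding an $\varepsilon$-solution in four settings:

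- $n^{\rm det}$: the algorithm is deterministic.
- $n^{\rm cer}$: the algorithm is randomized and *certified*, meaning correct with probability one on every input. Its expected cost is counted.
- $n^{\rm ran}$: the algorithm is randomized and correct with probability at least $2/3$ on every input.
- $n^{\rm non}$: as for $n^{\rm ran}$, but the points are chosen independently of the data.

Throughout, $\varepsilon$ is sufficiently small. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $p,q,r,R$. Put
$$
d=\min\{p,q\},\quad D=\max\{p,q\},\quad L=\log\frac1\varepsilon,\quad
K=\begin{cases}\varepsilon^{-2d/(2r+d)}&\text{if }p=q,\\ (L/\varepsilon^2)^{d/(2r+d)}&\text{if }p\ne q.\end{cases}
$$

**Theorem 1.1.** *For the class defined by Assumption 1, the following hold.*

*(a)* $n^{\rm det}\asymp n^{\rm non}\asymp\varepsilon^{-(p+q)/r}$.

*(b)* $n^{\rm cer}\asymp K\varepsilon^{-D/r}$.

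*(c) The cost $n^{\rm ran}$ satisfies*
$$
\begin{aligned}
&n^{\rm ran}\asymp(L/\varepsilon^2)^{(p+q)/(2r+d)}&&\text{if }2r>D,\ p\ne q,\\
\varepsilon^{-\frac{4d}{2r+d}}L^{\frac d{2r}}\lesssim{}&n^{\rm ran}\lesssim\varepsilon^{-\frac{4d}{2r+d}}L^{\frac{2d}{2r+d}}&&\text{if }2r>D,\ p=q,\\
\varepsilon^{-D/r}\lesssim{}&n^{\rm ran}\lesssim\varepsilon^{-D/r}L^3&&\text{if }2r\le D.
\end{aligned}
$$

*Parts (a) and (b) also hold if only a number within $\varepsilon$ of $V$ is requested.*

The three exponents are different for all $p,q,r$. In the worst case, no deterministic cutting plane method based on point evaluations improves on uniform discretization of suitable order. Randomization does improve on it, even with a guaranteed error bound. The exponent in (c) is the one found in [9] for a $d$-dimensional integral depending on $D$ parameters. So for $X=Y$, solving (P) costs about as much as computing the potential of a single fixed density.

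Discretization alone, or followed by the method of [6], gives the exponent $\min\{(p+q)/r,\ D/r+2\}$. Both (b) and (c) are always strictly better. Table 1 shows some cases.

| $(p,q,r)$ | Deterministic | Best of discretization and [6] | Certified | Probability $2/3$ |
|---|---|---|---|---|
| $(1,1,1)$ | $2$ | $2$ | $5/3$ | $4/3$ |
| $(1,1,2)$ | $1$ | $1$ | $9/10$ | $4/5$ |
| $(2,2,1)$ | $4$ | $4$ | $3$ | $2$ |
| $(3,3,1)$ | $6$ | $5$ | $21/5$ | $3$ |

Table 1: Exponents of $1/\varepsilon$

Section 2 proves the upper bounds in (a) and (c), and Section 3 the upper bound in (b). Section 4 proves the lower bounds.

## 2 Multilevel randomized algorithm

We first turn the problem into a game. Put
$$\rho=4R^2(R+1)+1,\qquad\tau=\frac{\varepsilon}{8\rho+4},\qquad f'=f-2\tau,\qquad g'=g+2\tau.$$
Adjoin a point $*$ to $X$ and to $Y$, and let $f',g',\varphi$ vanish whenever an argument is $*$. Define
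$$G(x,y)=\rho f'(x)+\rho g'(y)-\rho^2\varphi(x,y).$$
Extend $G$ bilinearly to probability measures $u,v$, and let
$$\operatorname{gap}(u,v)=\max_yG(u,y)-\min_xG(x,v)\ge0.$$

**Lemma 2.1.** *If $\operatorname{gap}(u,v)\le\tau$, then $\mu=\rho u|_X$ and $\nu=\rho v|_Y$ satisfy*
$$
\Phi\mu\ge g+\tau,\qquad\Phi^*\nu\le f-\tau,\qquad\int f\,d\mu-\int g\,d\nu\le\frac\varepsilon2-\tau.\tag{1}
$$

*Proof.* The data $(f',g',\varphi)$ satisfy both Slater conditions with margin $1/(2R)$. Let $\mu^*,\nu^*$ be optimal for these data, with value $V'$. Then
$$\frac{\|\nu^*\|}{2R}\le\int(\Phi\mu_0-g')\,d\nu^*\le\int f'd\mu_0-\int g'd\nu_0\le2R(R+1).$$
Hence $\|\nu^*\|\le\rho-1$, and likewise $\|\mu^*\|\le\rho-1$.

Let $a=\max(g'-\Phi\mu)_+$ and $b=\max(\Phi^*\nu-f')_+$. Then
$$\operatorname{gap}(u,v)=\int f'd\mu-\int g'd\nu+\rho(a+b).$$
We have $\int f'd\mu\ge\int\Phi\mu\,d\nu^*\ge V'-(\rho-1)a$, and similarly $\int g'd\nu\le V'+(\rho-1)b$. Thus $a+b\le\tau$, which gives the first two inequalities. Finally, $\int f\,d\mu-\int g\,d\nu\le\tau+4\rho\tau=\varepsilon/2-\tau$. □

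**Remark 1.** As in [10], each atom of a discrete measure of mass at most $\rho+1$ can be spread uniformly over a small cube containing it. The modulus of continuity of the data is known, so this can be done without evaluations while changing $\Phi\mu$ and $\int f\,d\mu$ by at most $\tau/8$. In particular, a discrete pair satisfying (1) yields an $\varepsilon$-solution with a step function $h$.

Let $P_\ell$ be piecewise tensor product interpolation of coordinate degree $k$ on the dyadic cubes of side $2^{-\ell}$, with a fixed pattern of interior nodes (the centres if $k=0$). Taylor's formula gives $\|u-P_\ell u\|_\infty\lesssim2^{-r\ell}\|u\|_r$.

Put $\omega=\tau/(100\rho^2)$. Choose $\ell_1$ with $2^{-r\ell_1}\asymp\varepsilon$ so that the interpolation error at level $\ell_1$ is at most $\omega$ whenever $\|u\|_r\le R$. Choose grids $X_0\subset X$ and $Y_0\subset Y$, of size at most $\varepsilon^{-C}$, so that moving $x$ or $y$ to a nearest grid point changes such a function by at most $\omega$. Only interpolants will be tabulated on these grids.

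Let $G^\ell$ be the payoff formed from $P_\ell f,P_\ell g,P_\ell\varphi$, and put $E_\ell=G^\ell-G^{\ell-1}$. Then $\|E_\ell\|_\infty\lesssim2^{-r\ell}$. All of $G^\ell$ costs $O(2^{\ell(p+q)})$ evaluations, but one section $E_\ell(x,\cdot)$ or $E_\ell(\cdot,y)$ costs only $O(2^{\ell D})$.

Choose $\ell_0$ with $2^{\ell_0(2r+d)}\asymp L/\varepsilon^2$. For $\ell_0<\ell\le\ell_1$, define
$$
\pi_\ell=\frac{4^{-r\ell}}{b_\ell},\qquad
b_\ell=\begin{cases}2^{-\gamma(\ell-\ell_0)}&\text{if }2r>D,\\ 1/\ell_1&\text{if }2r=D,\\ 2^{-\gamma(\ell_1-\ell)}&\text{if }2r<D.\end{cases}
$$
Here $\gamma>0$ is a small constant, less than $|2r-D|$ when $2r\ne D$. Then $\sum b_\ell\lesssim1$. Since $\ell_0\asymp\ell_1$, taking $\gamma$ small enough also gives $\sum\pi_\ell\le1$.

The following algorithm combines the randomized play of [6, 16] with the multilevel decomposition of [7, 9]. The level is drawn at random, as in Rhee and Glynn [18].

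**Algorithm 2.1.** Multilevel randomized algorithm.

**Step 1** Compute $G^{\ell_0}$. Set $\eta=c\varepsilon$, $T=\lceil CL/\varepsilon^2\rceil$ and $t=1$. Let $u_1,v_1$ be uniform on $X_0\cup\{*\}$ and $Y_0\cup\{*\}$.

**Step 2** Draw independently $x_t\sim u_t$, $y_t\sim v_t$, and a level $\ell$ with probabilities $\pi_\ell$. Put
$$c_t=G^{\ell_0}(\cdot,v_t)+\frac{E_\ell(\cdot,y_t)}{\pi_\ell},\qquad c'_t=G^{\ell_0}(u_t,\cdot)+\frac{E_\ell(x_t,\cdot)}{\pi_\ell}.$$
With the remaining probability $1-\sum\pi_\ell$, no level is drawn and the fractions are omitted.

**Step 3** Set $u_{t+1}\propto u_te^{-\eta c_t}$ and $v_{t+1}\propto v_te^{\eta c'_t}$. If $t<T$, increase $t$ and return to Step 2.

**Step 4** Let $\bar u,\bar v$ be the averages of $u_t,v_t$ over $t\le T$. Output $\mu=\rho\bar u|_X$ and $\nu=\rho\bar v|_Y$.

Write $\operatorname{gap}_0$ for the gap in the finite game with payoff $G^{\ell_1}$, and let $n$ bound the sizes of both strategy sets. Thus $\log n\lesssim L$.

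**Lemma 2.2.** *Suppose that $\|c_t\|_\infty$ and $\|c'_t\|_\infty$ are at most $1/(2\eta)$ and have conditional second moments at most $\sigma^2$. Then*
$$\mathbb E\operatorname{gap}_0(\bar u,\bar v)\le\frac{4\log n}{\eta T}+4\eta\sigma^2.$$

*Proof.* For $|z|\le1$ we have $e^z\le1+z+z^2$. Applying this to the normalizing constants in Step 3 and telescoping gives
$$\sum_t\langle u_t,c_t\rangle-\min_x\sum_tc_t(x)\le\frac{\log n}\eta+\eta\sum_t\|c_t\|_\infty^2.$$

The functions $\zeta_t=c_t-G^{\ell_1}(\cdot,v_t)$ are martingale differences, with $|\eta\zeta_t|\le1$ and conditional variance at most $\sigma^2$. Hence $\mathbb E\exp(\eta\sum_t\zeta_t(x))\le\exp(\eta^2\sigma^2T)$ for every $x$. By Jensen's inequality,
$$\mathbb E\max_x\sum_t\zeta_t(x)\le\frac{\log n}\eta+\eta\sigma^2T.$$
Since $\mathbb E\langle u_t,\zeta_t\rangle=0$, we obtain
$$\mathbb E\Big[\frac1T\sum_tG^{\ell_1}(u_t,v_t)-\min_xG^{\ell_1}(x,\bar v)\Big]\le\frac{2\log n}{\eta T}+2\eta\sigma^2.$$
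Adding the corresponding inequality for the other player proves the lemma. □

**Theorem 2.3.** *With probability at least $4/5$, Algorithm 2.1 returns a pair satisfying (1) within $Cn_0$ evaluations, where*
$$n_0=\begin{cases}(L/\varepsilon^2)^{(p+q)/(2r+d)}&\text{if }2r>D,\\ \varepsilon^{-2}L^3&\text{if }2r=D,\\ \varepsilon^{-D/r}L&\text{if }2r<D.\end{cases}$$

*Proof.* If level $\ell$ is drawn, then $\|c_t\|_\infty\lesssim1+2^{r\ell}b_\ell\lesssim1/\varepsilon$. Its conditional second moment is $O(1+\sum b_\ell)=O(1)$. The same holds for $c'_t$.

With $c$ small and then $C$ large in Step 1, Lemma 2.2 gives $\mathbb E\operatorname{gap}_0\le\tau/20$. So $\operatorname{gap}_0\le\tau/2$ with probability at least $9/10$. Passing to the true payoff and the full cubes adds at most $10\rho^2\omega=\tau/10$. Lemma 2.1 then gives (1).

The expected cost is at most a constant times
$$2^{\ell_0(p+q)}+T\sum_{\ell_0<\ell\le\ell_1}\frac{2^{\ell(D-2r)}}{b_\ell}.$$
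The first term is $O(n_0)$, because $2(p+q)/(2r+d)\le D/r$ when $2r\le D$, with equality only when $2r=D$. For the second term there are three cases.

- If $2r>D$, the series decreases geometrically, and the term is $O(T2^{\ell_0(D-2r)})=O(2^{\ell_0(p+q)})$.
- If $2r=D$, the term is $O(TL^2)$.
- If $2r<D$, the series increases geometrically, and the term is $O(T2^{\ell_1(D-2r)})=O(L\varepsilon^{-D/r})$.

By Markov's inequality, the cost exceeds $Cn_0$ with probability at most $1/10$. □

From now on Algorithm 2.1 is aborted after $Cn_0$ evaluations. With Remark 1, this proves the upper bounds in Theorem 1.1(c).

For (a), compute all of $G^{\ell_1}$ and solve the finite game exactly. This uses $O(\varepsilon^{-(p+q)/r})$ points fixed in advance and yields (1). The number $\int P_{\ell_1}g\,d\nu$ is then within $\varepsilon$ of $V$.

## 3 Support reduction and certified error bounds

The feasibility of a measure with few atoms can be verified cheaply. Given $\mu$ on $X_0$ with $\|\mu\|\le\rho$, we therefore seek a sparse measure $\mu'\ge0$ with
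$$
\|\mu'\|\le\rho+1,\qquad\Big|\int f\,d(\mu'-\mu)\Big|\le\frac\tau2,\qquad\|\Phi\mu'-\Phi\mu\|_\infty\le\frac\tau2.\tag{2}
$$
By the choice of the grid, the last bound follows from the bound $\tau/4$ on $Y_0$.

We give two constructions. They adapt techniques for approximating zonoids, due to Bourgain and Lindenstrauss [2] and to Matoušek [15], respectively.

**Lemma 3.1.** *Without any evaluations, one can draw a measure $\mu'$ with $O((L/\varepsilon^2)^{p/(2r+p)})$ atoms that satisfies (2) with probability at least $9/10$.*

*Proof.* Divide $X$ into $n=2^{jp}$ dyadic cubes. Split $\mu$ into at most $2n$ measures $\kappa$, each carried by one cube and of mass at most $\rho/n$.

Consider the nonnegative measures on $\operatorname{supp}\kappa$ that integrate all polynomials of coordinate degree $k$ as $\kappa$ does. They form a polytope, whose vertices have at most $(k+1)^p$ atoms. Draw a vertex $\kappa'$ with $\mathbb E\kappa'=\kappa$, independently for each piece, and put $\mu'=\sum\kappa'$. Then $\|\mu'\|=\|\mu\|$.

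If $\|u\|_r\le R$, then $\int u\,d(\kappa'-\kappa)$ has mean zero and size $O(n^{-r/p-1})$. Apply Hoeffding's inequality to $u=f$ and to $u=\varphi(\cdot,y)$ for $y\in Y_0$. With probability at least $9/10$, all the errors are $O(n^{-r/p}\sqrt{L/n})$. This is at most $\tau/4$ for a suitable $n\asymp(L/\varepsilon^2)^{p/(2r+p)}$. □

To remove the logarithm, we use the following theorem.

**Lemma 3.2** (Rothvoss [19])**.** *There is an absolute constant $\theta_0>0$ such that the following holds for all large $m$. Let $\mathcal K\subset\mathbb R^m$ be closed, convex and symmetric, with standard Gaussian measure at least $e^{-\theta_0m}$. Let $z$ be the Euclidean projection of a standard Gaussian vector onto $\mathcal K\cap[-1,1]^m$. Then, with probability at least $1-e^{-\theta_0m}$, at least $\theta_0m$ coordinates of $z$ equal $\pm1$.*

The projection is odd and $1$-Lipschitz. Gaussian concentration therefore gives, for every fixed vector $a$,
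$$
\mathbb P\big(|\langle a,z\rangle|>t\|a\|_2\big)\le2e^{-t^2/2}.\tag{3}
$$
This will control the part of the kernel that has not been evaluated.

**Lemma 3.3.** *One can draw a measure $\mu'$ with $O(\varepsilon^{-2q/(2r+q)})$ atoms that satisfies (2) with probability at least $9/10$. If $p=q$, this takes $O(K\varepsilon^{-q/r})$ evaluations.*

*Proof.* Let $n_*=\lceil C_*\varepsilon^{-2q/(2r+q)}\rceil$, with $C_*$ to be fixed. Let $\ell_2$ be the least level with $2^{-r\ell_2}\sqrt L\le n_*^{-r/q}$. Compute $P_{\ell_1}f$, $\Delta_0=P_0\varphi$, and $\Delta_\ell=P_\ell\varphi-P_{\ell-1}\varphi$ for $1\le\ell\le\ell_2$. For $p=q$ this costs $O(\varepsilon^{-q/r}+K^2L^{q/r})$, which is $O(K\varepsilon^{-q/r})$.

We describe one reduction step. Suppose that the current measure has $n>n_*$ atoms and mass at most $\rho+1$. Its $m=\lfloor n/2\rfloor$ lightest atoms $x_i$ have weights $w_i\lesssim1/n$. To each level $\ell\le\ell_2$, assign the vectors
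$$a=\big(w_i\Delta_\ell(x_i,y)\big)_{i\le m},\qquad y\text{ an interpolation node of level }\ell\text{ in }Y.$$
Assign also $(w_i)_i$ and $(w_iP_{\ell_1}f(x_i))_i$ to level $0$. Level $\ell$ has $O(2^{\ell q})$ vectors, each of Euclidean norm $O(2^{-r\ell}n^{-1/2})$.

Let $j$ be the largest integer with $2^{jq}\le c_1n$, where $c_1$ is a small constant. Put
$$t_\ell=2^{-(r+1)(j-\ell)}\quad(\ell\le j),\qquad t_\ell=2^{r(\ell-j)/2}\quad(\ell>j).$$
Let $\mathcal K$ be the intersection of the slabs $|\langle a,z\rangle|\le t_\ell\|a\|_2$ over all levels and their vectors. By Šidák's inequality [20], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So the negative logarithm of the measure of $\mathcal K$ is at most
$$C2^{jq}\Big(\sum_{i\ge0}2^{-iq}(1+i)+\sum_{i\ge1}2^{iq}\exp(-2^{ri}/2)\Big)\le\theta_0m,$$
provided that $c_1$ is small enough.

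Draw $z$ as in Lemma 3.2. After replacing $z$ by $-z$ if necessary, at least $\theta_0m/2$ coordinates equal $-1$. (If this fails, stop and return the zero measure.) Replace $w_i$ by $w_i(1+z_i)$. The measure stays nonnegative and loses a fixed fraction of its atoms.

The function $\sum_iz_iw_i\Delta_\ell(x_i,\cdot)$ equals its own interpolant of level $\ell$. Its supremum is therefore at most a constant times its largest absolute value at a node. So the potential with kernel $P_{\ell_2}\varphi=\sum_\ell\Delta_\ell$ changes uniformly by at most
$$Cn^{-1/2}\sum_\ell t_\ell2^{-r\ell}\lesssim n^{-r/q-1/2}.$$
The same bound holds for the mass and for the integral of $P_{\ell_1}f$.

For $y\in Y_0$, apply (3) to the vector $\big(w_i(\varphi-P_{\ell_2}\varphi)(x_i,y)\big)_i$. With probability at least $1-\varepsilon$, the remaining part of the potential changes on $Y_0$ by at most
$$C2^{-r\ell_2}\sqrt{L/n}\le Cn_*^{-r/q}n^{-1/2}.$$

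Repeat the step until at most $n_*$ atoms remain. There are $O(L)$ steps, so all of them succeed with probability $1-o(1)$. Since $n$ decreases geometrically, the errors sum to $O(n_*^{-r/q-1/2})$, with a constant independent of $C_*$. For large $C_*$ this is at most $\tau/4$. In particular, the mass stays below $\rho+1$ throughout. Replacing $P_{\ell_1}f$ by $f$ adds at most $(2\rho+1)\omega\le\tau/4$, and (2) follows. □

Both constructions apply to $\nu$, with $p$ and $q$ interchanged.

**Algorithm 3.1.** Certified algorithm.

**Step 1** Run Algorithm 2.1 to obtain $(\mu,\nu)$. If it is aborted, start again.

**Step 2** Reduce $(\mu,\nu)$ to $(\mu',\nu')$, by Lemma 3.1 if $p\ne q$ and by Lemma 3.3 if $p=q$.

**Step 3** Test whether both masses are at most $\rho+1$ and
$$P_{\ell_1}(\Phi\mu'-g)\ge\frac\tau4\text{ on }Y_0,\qquad P_{\ell_1}(f-\Phi^*\nu')\ge\frac\tau4\text{ on }X_0,\qquad\int f\,d\mu'-\int g\,d\nu'\le\frac\varepsilon2.$$

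**Step 4** If the test fails, return to Step 1. Otherwise spread $\mu'$ into $h$ as in Remark 1, and output $(h,\nu')$ and $\int g\,d\nu'$.

**Theorem 3.4.** *Every output of Algorithm 3.1 is an $\varepsilon$-solution, and its expected cost is $O(K\varepsilon^{-D/r})$.*

*Proof.* The interpolation and grid errors in each feasibility test total at most $2(\rho+2)\omega\le\tau/8$. An accepted pair therefore has slack at least $\tau/8$ in every constraint, and Remark 1 gives an $\varepsilon$-solution.

A round is accepted whenever (1), (2) and the analogue of (2) for $\nu'$ hold. This has probability at least $\frac45\cdot\frac9{10}\cdot\frac9{10}>\frac12$. It remains to bound the cost of one round.

Steps 1 and 2 cost $O(K\varepsilon^{-D/r})$. Step 3 costs $O(\varepsilon^{-q/r})$ for each atom of $\mu'$ and $O(\varepsilon^{-p/r})$ for each atom of $\nu'$. This settles the case $p=q$. For $p\ne q$, Step 3 costs at most a constant times
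$$(L/\varepsilon^2)^{d/(2r+d)}\varepsilon^{-D/r}+(L/\varepsilon^2)^{D/(2r+D)}\varepsilon^{-d/r}.$$
The first term dominates, because $s/r-2s/(2r+s)=s^2/(r(2r+s))$ is strictly increasing in $s>0$. □

In one range, which includes Lipschitz data with $D\ge2$, the total work is nearly optimal too.

**Proposition 3.5.** *Let $r\le\min\{1,D/2\}$. Up to a factor $L^3$, the costs $\varepsilon^{-D/r}$ for probability $2/3$ and $K\varepsilon^{-D/r}$ for certification can be achieved even when arithmetic operations, exponentials and random numbers are also counted at unit cost.*

*Proof.* Here $k=0$. Let $X_0,Y_0$ be the centres of the cubes of level $\ell_1$. Take $\ell_0=0$, $\pi_\ell=c4^{-r\ell}$, $\eta=c\varepsilon/L$ and $T=\lceil CL^2/\varepsilon^2\rceil$. Lemma 2.2 applies with $\sigma^2\lesssim L$. Replace $\bar u,\bar v$ by the empirical distributions of the $x_t$ and $y_t$. By Azuma's inequality, this adds $O(\sqrt{L/T})=o(\varepsilon)$ to the gap with probability $1-o(1)$.

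Store the weights in dyadic trees. Each node holds a multiplicative factor and the weight of its subtree. Sections of $E_\ell$ are constant on cubes of level $\ell$, so an update at that level takes $O(2^{\ell D})$ operations. A draw takes $O(L)$ operations. The expected work is
$$O\Big(TL+T\sum_{\ell\le\ell_1}2^{\ell(D-2r)}\Big)=O(L^3\varepsilon^{-D/r}).$$
For certification, use Lemma 3.1, which now just draws one atom from each piece. The test then takes $O(LK\varepsilon^{-D/r})$ operations. □

## 4 Worst-case examples

All examples have $f=g=1$. They are built from a function $\psi$ on $[0,1]^d\times[0,1]^D$ with $\|\psi\|_r\le1/4$. Let $v=\min_u\max_y\psi(u,y)$, where $u$ ranges over probability measures on $[0,1]^d$.

- If $p\le q$, take $\varphi=1-\psi$. Then $V=1/(1-v)$.
- If $p\ge q$, we may take $\varphi(x,y)=1+\psi(y,x)$. Then $V=1/(1+v)$.

Assumption 1 holds with $\|\mu_0\|=2$ and $\nu_0=0$. Since $V\ge4/5$, an estimate of $V$ within $\varepsilon$ gives $v$ within $2\varepsilon$. Given an $\varepsilon$-solution, normalize $h$ in the first case and $\nu$ in the second. This yields $u$ with $\max_y\psi(u,y)\le v+2\varepsilon$.

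Next we encode matrices. For $m=M^d$, take a smooth tensor product partition of unity $\chi_1,\dots,\chi_m$ on $[0,1]^d$ at scale $1/M$. Choose it so that each $\chi_j$ attains the value $1$ and at most $2^d$ of them are nonzero at any point.

Let $A$ have $m$ columns and one or two blocks of rows. Give each block its own half of $[0,1]^D$. For a block of $N$ rows, place in its half $N$ disjointly supported copies $e_i$ of a smooth bump with range $[-1,1]$, at scale $\asymp N^{-1/D}$. Put
$$\psi(x,y)=\sum_{i,j}A_{ij}\chi_j(x)e_i(y).$$
There is $c_0>0$ such that $\|\psi\|_r\le1/4$ whenever each block, with $N$ rows and entries bounded by $a$, satisfies
$$
a\max\{m^{r/d},N^{r/D}\}\le c_0.\tag{4}
$$

The vector $w=(\int\chi_j\,du)_j$ ranges over the whole probability simplex, and $\max_y\psi(u,y)=\|Aw\|_\infty$. Hence
$$v=\operatorname{val}(A):=\min_w\|Aw\|_\infty.$$
An evaluation of $\varphi$ is determined by at most $2^d$ entries of $A$, whose positions depend only on the point. It therefore suffices to count the entries read by an algorithm that finds $\operatorname{val}(A)$, or a minimizing $w$, to accuracy $2\varepsilon$.

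**Example 1.** This example uses standard adversary and search arguments, as in [6, 17]. Let $a=10\varepsilon$. By (4), we can use any $N\times m$ matrix with entries in $\{0,a\}$, where $N\asymp\varepsilon^{-D/r}$ and $m\asymp\varepsilon^{-d/r}$ is even.

Against a deterministic algorithm, answer $a$ to the first $m/2$ queries in each row and $0$ afterwards. If fewer than $Nm/2$ entries are read, some row has shown no zero. Filling the unread entries with $a$ gives the value $a$. Filling them with $0$ gives a value at most $a/2$. Hence $n^{\rm det}\gtrsim Nm$.

Against a nonadaptive algorithm, choose a position $(i,j)$ uniformly at random. Let $A_{ij}$ be $0$ or $a$ with equal probability, let the rest of row $i$ equal $a$, and let all other rows vanish. Then $\operatorname{val}(A)=A_{ij}$. Reading $n$ entries succeeds with probability at most $\frac12+\frac n{2Nm}$, so $n^{\rm non}\gtrsim Nm$. This proves Theorem 1.1(a).

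Finally, with equal probability, let $A$ be zero or have a single, uniformly chosen, nonzero row equal to $a$. Reading $n$ entries adaptively distinguishes the two cases with probability at most $\frac12+\frac n{2N}$. Hence $n^{\rm ran}\gtrsim\varepsilon^{-D/r}$.

The next two examples contain a block that forces every good solution to be spread out.

**Lemma 4.1.** *There are $m\asymp K$, a number $s$ with $\varepsilon\le s\le C\varepsilon$, and a block $B$ with $m$ columns and entries $\pm a_0$, where $a_0=c_0m^{-r/d}$, such that (4) and the following hold.*

*(i) The uniform probability vector $\bar w$ satisfies $\|B\bar w\|_\infty\le C_1s$.*

*(ii) For each constant $H$ there is $\theta(H)>0$ such that, if $w$ is a probability vector with $\|Bw\|_\infty\le Hs$, then $\sum_{j\in J}w_j\le1/2$ for every set $J$ with $|J|\le\theta(H)m$.*

*Moreover, $a_0/\sqrt m\le s\le a_0\sqrt{(\log m)/m}$.*

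*Proof.* Let $m$ be a power of $4^d$. Put $\lambda=1$ if $d=D$ and $\lambda=\log m$ otherwise, and let $s=a_0\sqrt{\lambda/m}$. Take the largest such $m$ with $s\ge\varepsilon$. Then $m\asymp K$ and $s\asymp\varepsilon$.

It suffices to find a sign matrix $B_0$ with $m^{D/d}$ rows such that $\|B_0\bar w\|_\infty\le C_1\sqrt{\lambda/m}$ and
$$
\|B_0w\|_\infty\ge c\sqrt{\lambda/n}\sum_{j\in J}w_j\qquad\text{whenever }n\ge\max\{|J|,\lambda\}.\tag{5}
$$
Indeed, $B=a_0B_0$ then has all the stated properties, by (5) with $n=\theta m$ and $\theta$ small.

If $d=D$, take a tensor power of the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Its rows are orthogonal and have sum $\sqrt m$. Thus $\|B_0w\|_\infty\ge\|w\|_2$, and (5) follows from the Cauchy–Schwarz inequality.

If $d<D$, take independent random signs. Hoeffding's inequality gives the bound on $B_0\bar w$ with probability $1-o(1)$. Giannopoulos and Hartzoulaki [5] proved the following for large $m$ and $m\log^2m<N\le2^m$. With probability at least $1-e^{-m}$, the absolute convex hull of $N$ independent uniform points of $\{-1,1\}^m$ contains
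$$c\big\{z:\ \|z\|_\infty\le1,\ \|z\|_2\le\sqrt{\log(N/m)}\big\}.$$
For $N=m^{D/d}$, this set contains a constant multiple of $\sqrt{\lambda/n}\,\mathbf 1_J$. Pairing that vector with $w$ gives (5). □

**Example 2.** Let $H=C_1+5$ and $\theta=\theta(H)$. Let $A^0$ consist of $B$ and a second block of $N\asymp\varepsilon^{-D/r}$ zero rows, where $N$ is chosen so that (4) holds with $a=2Hs$. For a row $i$ of the second block and a set $J$ with $|J|\le\theta m$, obtain $A^{i,J}$ by putting $2Hs$ in row $i$ outside $J$.

**Theorem 4.2.** *Every certified algorithm that finds $V$ within $\varepsilon$ has worst-case expected cost $\gtrsim K\varepsilon^{-D/r}$.*

*Proof.* By Lemma 4.1(i), $\operatorname{val}(A^0)\le C_1s$. By (ii), every $w$ either has $\|Bw\|_\infty>Hs$ or puts mass at least $1/2$ outside $J$. Hence
$$\operatorname{val}(A^{i,J})\ge Hs>\operatorname{val}(A^0)+4\varepsilon.$$

The family of matrices is finite, so almost every random seed gives a correct answer on all its members. Fix such a seed. If the run on $A^0$ reads at most $\theta mN$ entries, then in some row $i$ of the second block the set $J$ of entries read has size at most $\theta m$. The run on $A^{i,J}$ is then identical, which is a contradiction. □

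Together with Theorem 3.4, this proves Theorem 1.1(b).

**Example 3.** With $H$ a constant to be fixed, put
$$\alpha=s\sqrt{\frac m{\log m}},\qquad\beta=5H\sqrt{\frac{\log m}m},\qquad N=\big\lfloor(c_0/\alpha)^{D/r}\big\rfloor.$$
Since $\alpha\le a_0$, we have $m\le N\le m^C$, and (4) holds for $N$ rows with entries $\pm\alpha$.

Let $A$ consist of $B$ and $\alpha Z$, where $Z$ is a random $N\times m$ sign matrix with independent rows. Row $i$ has a hidden type $t_i\in\{-1,0,1\}$, and each nonzero type has probability $m^{3/4}/N$. Given $t_i$, the entries of the row are independent with mean $\beta t_i$.

The bias of all the rows can be cancelled at once, but an algorithm cannot afford to overlook any biased row. The need to find all of many biased coins produces a logarithm, as it does in subset selection for bandits [11].

**Theorem 4.3.** $n^{\rm ran}\gtrsim K(\varepsilon^2K/L)^{-D/(2r)}$.

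*Proof.* The stated bound has the order of $mN$.

We first show that $\operatorname{val}(A)\le C_2s$ with probability $1-o(1)$, where $C_2$ does not depend on $H$. With probability $1-o(1)$, at most $3m^{3/4}$ types are nonzero. Condition on such types. The columns of $Z$ are then independent. Define
$$\xi_j=1-\beta\sum_it_i(Z_{ij}-\beta t_i).$$
A direct calculation gives $\mathbb E\xi_j=1$ and $\mathbb E\xi_jZ_{ij}=\beta^3t_i$.

Let $\xi'_j$ be $\xi_j$ truncated to $[1-m^{-1/10},1+m^{-1/10}]$. By Hoeffding's inequality, truncation occurs with probability at most $2\exp(-cm^{1/20}/(H^2\log m))$. Since $|\xi_j|\le m$, it changes the two expectations by $o(1/m)$.

Apply Hoeffding's inequality across the columns, with a union bound over the rows. With probability $1-o(1)$,
$$\max_i\Big|\frac\alpha m\sum_jZ_{ij}\xi'_j\Big|\le\alpha\Big(\beta^3+C\sqrt{\frac{\log m}m}\Big)\le(C+1)s$$
and
$$\max_i\Big|\frac1m\sum_jB_{ij}\xi'_j\Big|\le C_1s+Ca_0m^{-1/10}\sqrt{\frac{\log m}m}\le(C_1+1)s.$$
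Normalizing $\xi'$ proves the claim. Now fix $H=C_2+2$. Outside an event of probability $o(1)$, a correct output $w$ must satisfy $\|Aw\|_\infty\le Hs$.

By averaging over the seed, it suffices to consider a deterministic algorithm. Suppose that it reads at most $\kappa mN/2$ entries of $Z$, where $\kappa\le\theta(H)$ is a small constant. Call a row *light* if at most $\kappa m$ of its entries are read. At least $N/2$ rows are light.

Given the types, the successive values read from a row are independent signs with mean $\beta t_i$. Take a union bound over the rows and over all numbers of reads up to $\kappa m$. With probability $1-o(1)$, the sum $S_i$ of the values read in every light row satisfies
$$|S_i|\le\beta\kappa m+C\sqrt{\kappa m\log m}.$$
Fix a transcript with this property. It determines $w$.

In a light row, the likelihood ratio of type $\pm1$ against type $0$ is $\prod(1\pm\beta Z_{ij})$, taken over the entries read. The absolute value of its logarithm is at most
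$$\beta|S_i|+\beta^2\kappa m\le(50H^2\kappa+5CH\sqrt\kappa)\log m\le\tfrac1{20}\log m$$
for small $\kappa$. So each nonzero type has posterior probability at least $m^{3/4-1/10}/N$. The transcript only specifies the values of certain entries. The rows therefore remain conditionally independent, and given its type, the unread entries of a row keep their original law.

If $\|Bw\|_\infty>Hs$, there is nothing to prove. Otherwise, by Lemma 4.1(ii), the unread entries of each light row carry $w$-mass $U_i\ge1/2$. Let $\sigma_i\in\{-1,1\}$ be the sign of the contribution of the entries read to $(Zw)_i$, chosen arbitrarily if that contribution is zero.

Given $t_i=\sigma_i$, the unread contribution multiplied by $\sigma_i$ has mean $\beta U_i$ and is at most $U_i$. It is therefore at least $\beta U_i/2$ with probability at least $\beta/2$. In that event,
$$|\alpha(Zw)_i|\ge\alpha\beta/4=5Hs/4>Hs.$$
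By independence, the probability that this happens in no light row is at most
$$\exp\big(-m^{3/4-1/10}\beta/4\big)=o(1).$$
Thus the algorithm succeeds with probability $o(1)$. □

The bound of Theorem 4.3 equals $(L/\varepsilon^2)^{(p+q)/(2r+d)}$ for $p\ne q$, and $\varepsilon^{-4d/(2r+d)}L^{d/(2r)}$ for $p=q$. With Example 1, this completes the proof of Theorem 1.1.

Finally, for a finite set $Y'\subset Y$, let $\mathrm{SIP}(Y')$ be (GCAP) with constraints imposed only on $Y'$. These are the subproblems solved in [10]. The next result gives the best possible worst-case size for them, whatever rule selects the cuts.

**Corollary 4.4.** *Let $n^{\rm cut}$ be the least $n$ such that every problem satisfying Assumption 1 has a set $Y'$ of at most $n$ points with $V-V(\mathrm{SIP}(Y'))\le\varepsilon$. Then*
$$n^{\rm cut}\asymp\begin{cases}\varepsilon^{-2p/(2r+p)}&\text{if }q\ge p,\\ (L/\varepsilon^2)^{q/(2r+q)}&\text{if }q<p.\end{cases}$$

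*Proof.* Take a pair on the grids satisfying (1). Reduce $\nu$ by Lemma 3.3 if $q\ge p$, and by Lemma 3.1 otherwise. The result is dual feasible and has value at least $V-\varepsilon$. By weak duality, its support is a suitable $Y'$.

For the lower bound with $q\le p$, use $\varphi(x,y)=1+\psi(y,x)$ with $A=B$. An optimal dual solution of $\mathrm{SIP}(Y')$ yields a vector $w$ with at most $2^d|Y'|$ nonzero entries and $\|Bw\|_\infty\le(C_1+2)s$. Lemma 4.1(ii) gives $|Y'|\gtrsim m$. For $q>p$, use the example with both dimensions equal to $p$, and let the kernel be independent of the remaining coordinates. □

## 5 Conclusion

For Hölder smooth data on cubes, under uniform Slater conditions, problem (P) has three distinct complexity exponents: deterministic, certified and Monte Carlo. Any improvement on discretization requires both randomness and adaptive evaluation.

The deterministic, nonadaptive and certified costs are determined up to constants for all $p,q,r$. So is the Monte Carlo cost when $p\ne q$ and $2r>D$. In the other Monte Carlo cases a logarithmic gap remains, which is $(\log 1/\varepsilon)^{1/6}$ for Lipschitz data on intervals. Theorem 4.3 concerns solutions rather than the value alone. Outside the range of Proposition 3.5, the results count evaluations only and do not claim optimal arithmetic work.
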